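# EXACT CENTERING OF INTRINSIC PRIORS BY SEQUENTIAL TRAINING SAMPLES

Claude

*Autonomous unpublished manuscript*

An intrinsic prior for testing a point null hypothesis is commonly judged by how well it is centered at the null value. For Bernoulli data, the sequential minimal training samples of Berger and Pericchi center it only approximately. We ask when one stopping rule and one initial prior, with a positive continuous density, can center it exactly for all null values.

For Bernoulli trials and the Haldane prior, stopping when a 0 is first followed by a 1 makes the intrinsic prior of the log odds ratio exactly logistic. This costs one extra observation on average, and under this prior no rule with an exact median has a smaller worst-case cost. No rule has an exact median if the initial prior has finite mass near an endpoint. Among natural exponential families with parameter space $\mathbb R^d$, only the normal and two-point families allow the intrinsic priors of the natural parameter to be translates of one symmetric distribution. For such families with finite support and $d\ge2$, this is impossible in every smooth parametrization.

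**1. Introduction.** Training samples turn improper priors into priors that can be used for model selection. They underlie the intrinsic Bayes factor [Berger and Pericchi (1996)] and the expected posterior prior [Pérez and Berger (2002)]. Berger and Pericchi (2004), henceforth BP, introduced the *sequential minimal training sample* (SMTS), in which observations are drawn until the posterior is proper. They assessed it through the resulting intrinsic prior, asking whether this is proper and whether its median lies near the null value $\theta_0$.

Their examples gave mixed answers. For censored exponential data the median is exactly $\theta_0$ under the prior $1/\theta$, but can be far from $\theta_0$ under the Jeffreys prior. For a Poisson rate and the Jeffreys prior it is about $1.7\,\theta_0$. For Bernoulli trials and the Haldane prior, chosen in BP as an example of a poor initial prior, the intrinsic probability of $\{\theta<\theta_0\}$ is within about $0.02$ of $1/2$. BP also report that they found no general notion of an optimal training sample.

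This paper examines how much is gained by allowing an arbitrary stopping rule. Section 2 gives a rule that centers the Bernoulli intrinsic prior exactly. Section 3 contains lower bounds: the Jeffreys priors for these three models can never give an exact median, and with the Haldane prior the extra cost of the new rule is minimax. Section 4 treats the stronger requirement that the intrinsic priors be symmetric translates of one another. Under this requirement, on the log odds scale, the new rule has the smallest expected size at every parameter value. The same section classifies the natural exponential families that can meet the requirement in their natural parameter.

Several ingredients are known. The sampling plan is equivalent to two successive inverse binomial samples [Haldane (1945)], which Mendo (2024) used for unbiased estimation of the log odds. Our contribution is its intrinsic prior and its optimality as a training sample. Describing binomial plans by path counts goes back to Girshick, Mosteller and Savage (1946), and the symmetric measure in Section 3 is that of Eaton (1992). Lindley (1958) and Ferguson (1962) showed that the normal and gamma families are essentially the only one-parameter exponential families with location structure. Our classification differs because the sample size is random and only the average posterior is constrained. For intrinsic priors built from discrete training samples of fixed size, see Consonni, Forster and La Rocca (2013), where "balanced" has another meaning.

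1.1. *Notation.* Let $X_1,X_2,\ldots$ be i.i.d. with density $f(x|\theta)$, whose support does not depend on $\theta$. The parameter ranges over an open set $\Theta\subset\mathbb R^d$, and the models are
$$M_0:\theta=\theta_0\quad\text{versus}\quad M_1:\theta\ne\theta_0 .$$
Throughout, the initial prior $\pi^N$ is a positive continuous density, proper or not, and $m(\mathbf x)=\int f(\mathbf x|\theta)\pi^N(\theta)\,d\theta$.

DEFINITION 1. A *training rule* is a possibly randomized stopping time $\tau\ge1$ such that $\tau<\infty$ and $m(X_1,\ldots,X_\tau)<\infty$ almost surely under every $\theta$. Neither $\tau$ nor $\pi^N$ may depend on $\theta_0$.

The almost sure requirement is Assumption 0 of BP. When it holds, the definition covers fixed sample sizes, the SMTS, and sampling until a given amount of information is reached. By equation (6) of BP, the intrinsic prior is the expected posterior under $M_0$:
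$$\pi^I(\theta|\theta_0)=\pi^N(\theta)\,k(\theta_0,\theta),\qquad k(\theta_0,\theta)=\int\frac{f(\mathbf x|\theta_0)f(\mathbf x|\theta)}{m(\mathbf x)}\,d\mathbf x. \tag{1}$$
The integral is over stopped samples. The kernel $k$ is positive and symmetric, and $\pi^I(\cdot|\theta_0)$ is proper.

1.2. *Two kinds of centering.* When $\Theta$ is an interval, let $p(t)$ be the probability of $\{\theta<t\}$ under $\pi^I(\cdot|t)$.

DEFINITION 2. The pair $(\pi^N,\tau)$ is *balanced* if $p(t)=1/2$ for all $t$. Given a $C^1$ diffeomorphism $\phi$ of $\Theta$ onto $\mathbb R^d$, the pair is *equivariant in $\phi$* if, under $\pi^I(\cdot|\theta_0)$, the distribution of $\phi(\theta)-\phi(\theta_0)$ is symmetric about zero and does not depend on $\theta_0$.

In one dimension, equivariance implies balance. The exponential intrinsic prior $\theta_0/(\theta+\theta_0)^2$ of BP is equivariant in $\log\theta$, which reflects the scale invariance of the uncensored model. Bernoulli trials have no comparable group.

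Below, $\mathrm B(a,b)$ is the beta function and $I_t(a,b)$ is the Beta$(a,b)$ distribution function. The symbols $G_a,G'_a$ denote independent gamma variables with the indicated shapes and unit scale.

**2. Bernoulli trials.** Let $P(X_i=1|\theta)=\theta$, and let $N_1$ and $N_0$ count the ones and zeros in the training sample. Write
$$P_\theta(N_1=a,N_0=b)=c_{ab}\,\theta^a(1-\theta)^b .$$
Thus $c_{ab}$ counts stopped sequences, each weighted by its probability of being stopped if the rule is randomized. For the Haldane prior $\pi^N(\theta)=[\theta(1-\theta)]^{-1}$,
$$k(\theta_0,\theta)=\sum_{a,b\ge1}\frac{c_{ab}}{\mathrm B(a,b)}\,x^ay^b,\qquad x=\theta\theta_0,\quad y=(1-\theta)(1-\theta_0). \tag{2}$$

EXAMPLE 1 (The SMTS). The SMTS stops at the first time $\sigma$ at which both outcomes have appeared. Hence
$$E_\theta\sigma=\frac1{\theta(1-\theta)}-1 .$$
Its intrinsic prior, found in Example 13 of BP, is
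$$\pi^I(\theta|\theta_0)=\theta_0(1-\theta_0)\big[(1-x)^{-2}+(1-y)^{-2}\big]. \tag{3}$$
Integration gives
$$p(t)=\frac12-\frac{(1-2t)\,t(1-t)}{2\,[2+t(1-t)]},$$
and the largest deviation from $1/2$ is $0.0222\ldots$.

The SMTS stops at either of the patterns 01 and 10. The imbalance disappears if only one of them is used. Let $\tau_j$ be the time at which the pattern 01 is completed for the $j$th time.

THEOREM 1. *For Bernoulli trials, the Haldane prior and the rule $\tau_j$, the odds ratio $\rho=\theta(1-\theta_0)/[\theta_0(1-\theta)]$ has intrinsic density*
$$\frac{1}{\mathrm B(j,j)}\,\frac{\rho^{\,j-1}}{(1+\rho)^{2j}}$$
*for every $0<\theta_0<1$. The pair is therefore equivariant in the log odds. Moreover, $E_\theta\tau_j=j/[\theta(1-\theta)]$.*

PROOF. A stopped sequence consists of $j$ blocks of the form $1^{r-1}0^{s}1$ with $r,s\ge1$. Such a block contains $r$ ones and $s$ zeros, so
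$$c_{ab}=\binom{a-1}{j-1}\binom{b-1}{j-1}.$$
A block has expected length $(1-\theta)^{-1}+\theta^{-1}$, which gives $E_\theta\tau_j$. By (2) and the multinomial series,
$$k=\sum_{a,b\ge j}\frac{(a+b-1)!\;x^ay^b}{[(j-1)!]^2\,(a-j)!\,(b-j)!}=\frac1{\mathrm B(j,j)}\,\frac{(xy)^j}{(1-x-y)^{2j}} .$$
Since $1-x-y=\theta(1-\theta_0)+\theta_0(1-\theta)$, we have $xy/(1-x-y)^2=\rho/(1+\rho)^2$. Finally, $\pi^N(\theta)\,d\theta=d\rho/\rho$. □

For $j=1$ the log odds ratio is standard logistic. This is the exponential intrinsic prior of BP, with odds in place of rates. The cost is $E_\theta(\tau_1-\sigma)=1$ for every $\theta$.

The rule is easy to apply to a data set with $S$ ones in $n$ trials, where $0<S<n$. Order the data at random, discarding the one arrangement that contains no 01. The arithmetic intrinsic Bayes factor is then
$$B_{10}^A=\frac{\mathrm B(S,n-S)}{\theta_0^S(1-\theta_0)^{n-S}}\ \sum_{a=1}^{S}\sum_{b=1}^{n-S}\frac{\binom{n-a-b}{S-a}}{\binom nS-1}\,\frac{\theta_0^a(1-\theta_0)^b}{\mathrm B(a,b)} .$$

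EXAMPLE 2 (Logistic regression). Suppose the covariate vectors are fixed and indefinitely replicated, as in Example 2 of BP. We test $\beta=\beta_0$ in $\mathbb R^d$, starting from a flat prior. Choose $d$ linearly independent covariate vectors $z_i$, and run $\tau_1$ separately at each.

The $d$ success probabilities have independent Haldane priors. By Theorem 1, the variables $z_i'(\beta-\beta_0)$ are independent and standard logistic under the intrinsic prior. After averaging over the choice of the $z_i$ with any fixed weights, the distribution of $\beta-\beta_0$ is still symmetric and free of $\beta_0$.

**3. Lower bounds for balance.** We first identify an obstruction that comes from the initial prior, and then consider the size of the training sample.

3.1. *The initial prior.* Let $\Theta=(\theta_-,\theta_+)$. The measure
$$J(ds,d\theta)=\pi^N(s)\,k(s,\theta)\,\pi^N(\theta)\,ds\,d\theta$$
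is symmetric and has marginal $\pi^N$. Define the *flux* across $t$ by $F(t)=J\{s<t<\theta\}$. It is positive because $k>0$.

LEMMA 1. *If $F$ is finite, then for $t_1<t_2$,*
$$F(t_2)-F(t_1)=\int_{t_1}^{t_2}[1-2p(s)]\,\pi^N(s)\,ds .$$

PROOF. Let $A=(t_1,t_2)$, and let $A_-$ and $A_+$ be the parts of $\Theta$ below and above it. The right side is $\int_{A\times\Theta}\operatorname{sign}(\theta-s)\,dJ$. The contribution of $A\times A$ vanishes by symmetry, leaving $J(A\times A_+)-J(A_-\times A)$. Adding $J(A_-\times A_+)$ to each of these two terms gives $F(t_2)$ and $F(t_1)$. □

THEOREM 2. *If $\Theta$ is an interval and $\pi^N$ has finite mass near one of its endpoints, then no training rule is balanced.*

PROOF. Suppose the endpoint is $\theta_-$; the other case is symmetric. Then $F(t)\le\int_{\theta_-}^t\pi^N$, which is finite and tends to zero as $t\to\theta_-$. By Lemma 1,
$$\int_{\theta_-}^t[1-2p(s)]\,\pi^N(s)\,ds=F(t)>0 .\qquad\square$$

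The Jeffreys priors for the Bernoulli, Poisson and right-censored exponential models all behave like $\theta^{-1/2}$ at zero, so none can be balanced. The proof uses only (1), and so it also covers the imaginary exponential training samples in Example 14 of BP.

The Haldane prior avoids the obstruction. It is also the Jeffreys prior for the *training experiment* $\tau_j$, because stopping multiplies the Fisher information by $E_\theta\tau_j$ [see Sun and Berger (2008)].

For the usual beta priors, the unavoidable imbalance near zero can be found exactly. Put $r(0)=0$ and, for $a\ge1$,
$$r(a)=P(G_{a+\alpha}<G'_a)=I_{1/2}(a+\alpha,a).$$

THEOREM 3. *Consider Bernoulli trials with a* Beta$(\alpha,\beta)$ *initial prior, where $0<\alpha\le1$ and $\beta>0$. Let $j$ be a positive integer. Every training rule with $E_\theta\tau\le j/[\theta(1-\theta)]$ for all $\theta$ satisfies*
$$\liminf_{t\to0}p(t)\le r(j)<\tfrac12 ,$$
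*and $\tau_j$ attains $r(j)$. As $j\to\infty$, $\ \tfrac12-r(j)\sim\alpha/(2\sqrt{\pi j})$.*

PROOF. We use the standard recurrences
$$I_t(a+1,b)-I_t(a,b)=-\frac{t^a(1-t)^b}{a\,\mathrm B(a,b)},\qquad I_t(a,b+1)-I_t(a,b)=\frac{t^a(1-t)^b}{b\,\mathrm B(a,b)}. \tag{4}$$
Together with $r(1)=2^{-1-\alpha}$, they give
$$r(a+1)-r(a)=\frac{\alpha\,\Gamma(2a+\alpha)}{2^{2a+\alpha+1}\,\Gamma(a+\alpha+1)\,a!},\qquad a\ge0 .$$
Successive increments have ratio $(2a+\alpha)(2a+\alpha+1)/[4(a+\alpha+1)(a+1)]<1$. Hence $r$, interpolated linearly, is increasing and concave. Its limit is $1/2$ by the central limit theorem. Its increments are asymptotic to $\alpha a^{-3/2}/(4\sqrt\pi)$ by Stirling's formula, which proves the last assertion.

Now draw $t$ from Beta$(\varepsilon,2)$, draw a training sample under $t$, and draw $\theta$ from the posterior. Given the sample, $t$ and $\theta$ are independent beta variables. Therefore
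$$E\,p(t)=P\Big(G_{N_1+\alpha}\,\frac{G'_{N_0+2}}{G_{N_0+\beta}}<G'_{N_1+\varepsilon}\Big), \tag{5}$$
where the four gamma variables are conditionally independent. By Wald's identity,
$$EN_1\le j\,E(1-t)^{-1}=j(1+\varepsilon),$$
so $N_1$ is tight as $\varepsilon\to0$.

For fixed $K$, we have $P(N_1\ge1,N_0\le K)\le(K+1)Et\to0$. Thus, on $\{N_1\ge1\}$, the fraction in (5) tends to one in probability. On $\{N_1=0\}$ the fraction is bounded away from zero in probability, uniformly in $N_0$, while $G'_\varepsilon\to0$ in probability. It follows, by Jensen's inequality, that
$$E\,p(t)=E\,r(N_1)+o(1)\le r(j)+o(1).$$
Since $t\to0$ in probability, the bound follows.

Under $\tau_j$, as $t\to0$, we have $P_t(N_1=j)\to1$ and $tN_0\to G_j'$ in distribution. Hence $\theta/t\to G_{j+\alpha}/G'_j$ in distribution, and $p(t)\to r(j)$. □

For the Jeffreys prior, the asymptotic formula indicates that $j$ must be about 40 merely to match the deviation $0.0222$ of Example 1.

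3.2. *The cost of balance.* With the Haldane prior, every training rule satisfies $\tau\ge\sigma$. The next result shows that the extra observation used by $\tau_1$ is necessary in the worst case.

THEOREM 4. *For Bernoulli trials and the Haldane prior, every balanced training rule satisfies*
$$\sup_{0<t<1}E_t(\tau-\sigma)\ge1 .$$
*Equality holds for $\tau_1$.*

PROOF. Let $g_{ab}$ count the sequences of $a$ ones and $b$ zeros by whose end $\tau$ has not stopped, with weights if $\tau$ is randomized. Write $n=a+b$. The excess cost is
$$\gamma(t)=E_t(\tau-\sigma)=\sum_{a,b\ge1}g_{ab}\,t^a(1-t)^b .$$

We express the flux in the same coefficients. Let $Y=I_t(a,b)$ be the current posterior probability of $\{\theta<t\}$. By (1), the flux $F_\tau(t)$ is the sum of $m(\mathbf x)Y(1-Y)$ over stopped samples.

Start from an SMTS $\mathbf x$, and continue sampling from its predictive distribution. Then $Y$ is a bounded martingale. The next observation equals 1 with probability $a/n$, so by (4) the next increment of $Y$ has conditional variance
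$$\frac{t^{2a}(1-t)^{2b}}{ab\,\mathrm B(a,b)^2}.$$
The expected decrease of $Y(1-Y)$ between $\sigma$ and $\tau$ is the expected sum of these variances. Multiply by $m(\mathbf x)$ and sum over $\mathbf x$. Each sequence then receives weight $\mathrm B(a,b)$, and we obtain
$$\Delta(t):=F_\sigma(t)-F_\tau(t)=\sum_{a,b\ge1}g_{ab}\,\frac{t^{2a}(1-t)^{2b}}{ab\,\mathrm B(a,b)} .$$

Integrating (3) gives $F_\sigma(t)=\log[2+t(1-t)]$. If $\tau$ is balanced, then $F_\tau$ is constant by Lemma 1, and this constant is at most $\inf F_\sigma=\log2$. Consequently,
$$\Delta(t)\ge\log\big[1+\tfrac12t(1-t)\big]. \tag{6}$$

We claim that, for $0<\varepsilon\le1$,
$$\int_0^1t^{\varepsilon-2}(1-t)\,\Delta(t)\,dt\le\frac{e^\varepsilon}2\int_0^1t^{\varepsilon-1}\gamma(t)\,dt. \tag{7}$$
The coefficients of $g_{ab}$ in the two integrals have ratio $R_{ab}\,EU^\varepsilon/EW^\varepsilon$. Here $U\sim\text{Beta}(2a-1,2b+2)$, $W\sim\text{Beta}(a,b+1)$, and
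$$R_{ab}=\frac{\mathrm B(2a-1,2b+2)}{ab\,\mathrm B(a,b)\,\mathrm B(a,b+1)} .$$
Direct calculation gives
$$R_{1b}=\frac12,\qquad\frac{R_{a+1,b}}{R_{ab}}=\frac{(2a-1)\,n}{(a+1)(2n+1)}<1,$$
so $R_{ab}\le1/2$. By Jensen's inequality, $EU^\varepsilon\le(a/n)^\varepsilon$ and
$$EW^\varepsilon\ge\exp(\varepsilon E\log W)=\exp\Big(-\varepsilon\sum_{i=a}^n\frac1i\Big)\ge\Big(\frac a{en}\Big)^\varepsilon .$$
This proves (7).

By (6), the left side of (7) is at least $1/(2\varepsilon)-O(1)$. The right side is at most $e^\varepsilon\sup\gamma/(2\varepsilon)$. Letting $\varepsilon\to0$ gives $\sup\gamma\ge1$. □

**4. Equivariance in exponential families.** Let the observations take values in $\mathbb R^d$, with densities
$$\exp\{\eta'x-\kappa(\eta)\},\qquad\eta\in\mathbb R^d, \tag{8}$$
relative to a probability measure $P_0$ that is not concentrated on a hyperplane. Define
$$\Phi_u(\delta)=\exp\{\kappa(u+\delta)+\kappa(u-\delta)-2\kappa(u)\}=E_u\,e^{\delta'(X_1-X_2)} .$$
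This exceeds one for $\delta\ne0$. The results below rest on the following fact: at a fixed midpoint $u$, the kernel depends on $\delta$ only through $\Phi_u(\delta)$, whatever the prior and the stopping rule.

LEMMA 2. *For any training rule in model* (8),
$$k(u-\delta,u+\delta)=Q_u\big(1/\Phi_u(\delta)\big),\qquad Q_u(z)=\sum_{n\ge n_0}q_n(u)z^n. \tag{9}$$
*The series converges for $|z|<1$, its coefficients are nonnegative, and $q_{n_0}(u)>0$, where $n_0\ge1$ does not depend on $u$.*

*If the pair is equivariant in $\phi$, then the initial prior is flat in $\phi$, and there is an even function $h$ with*
$$k(\eta_0,\eta)=h\big(\phi(\eta)-\phi(\eta_0)\big)\qquad\text{for all }\eta\ne\eta_0. \tag{10}$$

PROOF. Let $S_n=X_1+\cdots+X_n$, $\ell_n(\eta)=\exp\{\eta'S_n-n\kappa(\eta)\}$ and $m_n=\int\ell_n\pi^N$. Since
$$\ell_n(u-\delta)\,\ell_n(u+\delta)=\ell_n(u)^2\,\Phi_u(\delta)^{-n},$$
(9) holds with $q_n(u)=E_0[1\{\tau=n\}\ell_n(u)^2/m_n]$. This is positive exactly when $P_0(\tau=n)>0$.

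For $u$ in a compact set, there are constants $c,C>0$ such that
$$\frac{m_n}{\ell_n(u)}\ge c\int_{|z|\le n^{-1/2}}\exp\{z'(S_n-n\nabla\kappa(u))\}\,dz\ge\frac{1}{Cn^{d/2}},$$
the last step by symmetry of the ball. Hence $q_n(u)\le Cn^{d/2}$. Each $q_n$ is continuous, because $e^{2n\kappa}q_n$ is an everywhere finite Laplace transform. Thus $k$ is finite and continuous off the diagonal.

Now use $\phi$ as the coordinate, and let $\tilde\pi$ be the prior density in that coordinate. Under equivariance, the functions $z\mapsto\tilde\pi(\phi_0+z)k(\phi_0,\phi_0+z)$ are densities of one symmetric distribution. Being continuous for $z\ne0$, they coincide there with one even function. Exchanging the two arguments of $k$ shows that $\tilde\pi$ is constant, and (10) follows. □

4.1. *An optimal Bernoulli training sample.* Equivariance is restrictive enough that one rule is best at every parameter value.

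THEOREM 5. *For Bernoulli trials, suppose $(\pi^N,\tau)$ is equivariant in the log odds. Then $\pi^N$ is a multiple of the Haldane prior, and*
$$E_\theta\tau=\frac{c}{\theta(1-\theta)}\qquad\text{for some constant }c\in[1,\infty].$$
*Moreover, $c=1$ if and only if $(N_1,N_0)$ has the same distribution as under $\tau_1$.*

PROOF. The first assertion follows from Lemma 2. Take the prior density of the log odds $\eta$ to be one. Equations (9) and (10) give $h(2\delta)=Q_u(1/\Phi_u(\delta))$. Differentiate in $\delta\neq0$, and put $\eta_0=u-\delta$, $\eta=u+\delta$ and $z=\eta-\eta_0$. Since $\kappa'(\eta)=\theta$, the result is
$$-\frac{2h'(z)}{\theta-\theta_0}=\sum_nn\,q_n(u)\,\Phi_u(\delta)^{-n}=E_{\theta_0}\big[\tau\,\ell_\tau(\eta)/m_\tau\big].$$
The right side is nonnegative, and its integral over $\eta$ is $E_{\theta_0}\tau$. Also,
$$\frac1{\theta-\theta_0}=\frac{\theta_0+(e^z-1)^{-1}}{\theta_0(1-\theta_0)} .$$
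Pairing $z$ with $-z$, and using the fact that $h'$ is odd, we obtain
$$\theta_0(1-\theta_0)\,E_{\theta_0}\tau=-2\int_0^\infty h'(z)\coth(z/2)\,dz=:c .$$
Since $\tau\ge\sigma$, letting $\theta_0\to0$ gives $c\ge1$.

Suppose $c=1$, and let $t\to0$. Then $E_tN_1=1/(1-t)$ and $N_1\ge1$, so $P_t(N_1=1)\to1$. Also $E_t(\tau-\sigma)=1$, so $tN_0$ has the same standard exponential limit as $t\sigma$. The odds ratio $\rho=(1-t)G_{N_1}/(tG'_{N_0})$ therefore converges in distribution to $G_1/G_1'$.

By equivariance, $\rho$ has this distribution for every $t$. Hence $k$ is the kernel of $\tau_1$. The pairs $(x,y)$ in (2) fill an open set, so the coefficients $c_{ab}$ also agree. The converse follows from Theorem 1. □

4.2. *The families that admit equivariance.* Theorem 1 might suggest that a suitable stopping rule can do the same for Poisson counts, for binomial observations with several trials, or for other families. In the natural parameter it cannot.

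THEOREM 6. *Model* (8) *admits a pair $(\pi^N,\tau)$ that is equivariant in $\eta$ if and only if either $P_0$ is normal, or $d=1$ and $P_0$ has exactly two support points.*

PROOF. In the normal case, take a flat prior and $\tau=1$. In the two-point case the log odds is affine in $\eta$, and Theorem 1 applies. Conversely, equivariance and Lemma 2 give
$$Q_u\big(1/\Phi_u(\delta)\big)=Q_0\big(1/\Phi_0(\delta)\big)\qquad\text{for all }u\text{ and all }\delta\ne0. \tag{11}$$
We begin with $d=1$.

*Step 1: an asymptotic relation.* Near zero, $Q_u=\psi_u^{\,n_0}$ for a real analytic function $\psi_u$ with $\psi_u(0)=0$ and $\psi_u'(0)>0$. Since $\Phi_u(\delta)\to\infty$ as $\delta\to\infty$, (11) gives $1/\Phi_u=\psi_u^{-1}(\psi_0(1/\Phi_0))$ for large $\delta$. Hence, for constants $a(u)>0$ and $b(u)$,
$$\Phi_u(\delta)=a(u)\Phi_0(\delta)+b(u)+O\big(1/\Phi_0(\delta)\big),\qquad\delta\to\infty. \tag{12}$$

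*Step 2: the relation is exact.* Put $L=\log\Phi_0$. Up to an additive constant,
$$\log\frac{\Phi_1(\delta)\,\Phi_{-1}(\delta)}{\Phi_0(\delta)^2}\quad\text{equals}\quad L(\delta+1)-2L(\delta)+L(\delta-1).$$
By (12), this second difference is bounded. Summing twice over the integers, and using the monotonicity of $L$ on $[0,\infty)$, gives $L(\delta)=O(\delta^2)$. Lemma 3 in the Appendix now shows that the remainder in (12) vanishes identically. Evaluating at $\delta=0$ gives $a(u)+b(u)=1$, so
$$\Phi_u-1=a(u)\,(\Phi_0-1). \tag{13}$$

*Step 3: solving* (13). Let $V=\kappa''$. The cumulants of $X_1-X_2$ of orders 2, 4 and 6 are $2V$, $2V''$ and $2V^{(4)}$. By (13), its fourth and sixth moments are constant multiples of its second moment. Thus, for constants $c_1$ and $c_2$,
$$V''+6V^2=c_1V,\qquad V^{(4)}+30VV''+60V^3=c_2V .$$
The first equation gives $V^{(4)}=(c_1-12V)V''-12V'^2$. Substitution in the second yields
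$$12V'^2=(c_1^2-c_2)V+12c_1V^2-48V^3 .$$
Differentiating, and using the first equation again, gives $(c_1^2-c_2)V'=0$.

If $V$ is constant, then $P_0$ is normal. Otherwise $c_2=c_1^2$, so $V'^2=c_1V^2-4V^3$ and $(\log V)''=-2V=-2\kappa''$. Hence, for constants $C>0$ and $s$,
$$E_0\big[(X_1-X_2)^2e^{u(X_1+X_2)}\big]=2V(u)e^{2\kappa(u)}=Ce^{su}.$$
By uniqueness of Laplace transforms, $X_1+X_2=s$ almost surely on $\{X_1\ne X_2\}$. Any two distinct support points therefore sum to $s$, so there are exactly two.

*Step 4: higher dimensions.* Let $d\ge2$, and restrict $u$ and $\delta$ in (11) to multiples of a vector $v\neq0$. Steps 1–3 show that $v'X_1$ is either normal or supported on two points. The support of $P_0$ contains three distinct points, and their projections are distinct unless $v$ lies in one of three hyperplanes. So $v'X_1$ is normal for a dense set of $v$, and $P_0$ is normal. □

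4.3. *Other parametrizations.* Theorem 6 concerns the natural parameter only. For categorical data with more than one parameter, every parametrization can be ruled out.

THEOREM 7. *In model* (8), *suppose that $d\ge2$ and that $P_0$ has finite support. Then no pair $(\pi^N,\tau)$ is equivariant in any $\phi$. In particular, this holds for multinomial trials with three or more cells.*

PROOF. Suppose a pair is equivariant in $\phi$. Let $\Sigma_u=\nabla^2\kappa(u)$, and let $\Gamma_u$ be the Fisher information matrix at $u$ in the coordinate $\phi$.

The map $T_u(\delta)=\phi(u+\delta)-\phi(u-\delta)$ is invertible near zero, with derivative $2D\phi(u)$ there. By Lemma 2, for small $z\ne0$,
$$h(z)=Q_u\big(1/\Phi_u(T_u^{-1}z)\big),\qquad\Phi_u(T_u^{-1}z)=1+\tfrac14z'\Gamma_uz+o(|z|^2).$$
Each $Q_u$ is strictly increasing on $(0,1)$. If $z'\Gamma_uz<y'\Gamma_uy$, then $h(\varepsilon z)>h(\varepsilon y)$ for all small $\varepsilon>0$, and this forces $z'\Gamma_vz\le y'\Gamma_vy$ for every $v$. By continuity, the quadratic form $\Gamma_v$ is constant on the unit ellipsoid of $\Gamma_u$. All these matrices are therefore proportional. After a linear change of $\phi$, the Fisher information is $\lambda(\phi)^2$ times the identity, with $\lambda>0$.

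Next we show that
$$\int\lambda^d\,d\phi=\int(\det\Sigma_\eta)^{1/2}\,d\eta<\infty. \tag{14}$$
The Cauchy–Binet formula gives
$$(\det\Sigma_\eta)^{1/2}\le C\sum_A\prod_{x\in A}P_\eta(x)^{1/2},$$
where $A$ ranges over affinely independent sets of $d+1$ support points. Replace $P_\eta(x)$ by the larger quantity $P_\eta(x|A)$. The log ratios of these conditional probabilities form an invertible affine function of $\eta$. Each term then integrates to a multiple of the Dirichlet$(\frac12,\ldots,\frac12)$ normalizing constant, which proves (14).

The last step is the oscillation argument familiar from quasiconformal mapping [cf. Gehring (1962)]. Let $\mu(\phi)$ be the mean of the first coordinate of $X_1$. The information inequality gives $|\nabla\mu|\le C\lambda$, so $\int|\nabla\mu|^d\,d\phi<\infty$ by (14).

Since $\Sigma_\eta$ is nonsingular, $\mu$ has no critical points. Its extremes on a closed ball are therefore attained on the boundary. Its oscillation on the sphere $\{|\phi|=s\}$, for $s\ge1$, is thus at least its oscillation $\omega>0$ on the unit ball. Morrey's inequality on this $(d-1)$-dimensional sphere, with exponent $d$, gives
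$$\omega^d\le C_d\,s\int_{|\phi|=s}|\nabla\mu|^d .$$
Dividing by $s$ and integrating over $s\ge1$ yields $\int|\nabla\mu|^d\,d\phi=\infty$, a contradiction. □

Example 2 is consistent with Theorems 6 and 7, because it uses $d$ separately stopped sequences, not one i.i.d. sequence.

**5. Conclusions.** Three conclusions emerge for point null hypotheses and sequential training samples.

- For Bernoulli data, the Haldane prior and the rule that stops at the first 01 center the intrinsic prior exactly. The rule has minimax excess cost among balanced rules for that prior, and uniformly smallest expected size among pairs equivariant in the log odds.
- Exact balance requires an initial prior with infinite mass at both endpoints. Imbalance under the Jeffreys priors in the examples of BP cannot be eliminated by a better stopping rule.
- Within model (8), equivariance in the natural parameter is confined to normal and two-point data. With finite support and two or more parameters, no smooth parametrization achieves it.

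We have not determined which models admit balance without equivariance, or which one-parameter families are equivariant on a scale other than the natural one. The lower bounds also do not cover weighting schemes that select a training sample after inspecting the remaining responses, since (1) need not hold for them.

## APPENDIX

The following lemma is in the spirit of Hardy's uncertainty principle.

LEMMA 3. *Let $\Phi$ and $\Psi$ be everywhere finite moment generating functions of nondegenerate symmetric distributions on $\mathbb R$. Suppose that, as $\delta\to\infty$,*
$$\log\Phi(\delta)=O(\delta^2)\qquad\text{and}\qquad\Psi(\delta)=a\Phi(\delta)+b+O\big(1/\Phi(\delta)\big).$$
*Then $\Psi=a\Phi+b$.*

PROOF. We use two classical facts about an entire function $H$ of exponential type $\nu$ that is bounded on $\mathbb R$ [Boas (1954), Chapter 6]:

(i) $|H(x+iy)|\le e^{\nu|y|}\sup_{\mathbb R}|H|$;

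(ii) unless $H\equiv0$, $\ \int_{\mathbb R}(1+x^2)^{-1}\log|H(x)|\,dx>-\infty$.

The function $\Psi-a\Phi-b$ is even and entire, so $H(z)=(\Psi-a\Phi-b)(\sqrt z)$ is entire. On the real line $\Phi\ge1$ and $\Psi\le C\Phi$, and $\Phi$ increases on $[0,\infty)$. Therefore
$$|H(z)|\le C'\,\Phi(|z|^{1/2}), \tag{15}$$
and $H$ has finite exponential type. It is bounded on the negative axis, since characteristic functions are bounded. On the positive axis, $|H(x)|\le C''/\Phi(\sqrt x)$.

Suppose $H\not\equiv0$. By (ii), $\int_1^\infty x^{-2}\log\Phi(\sqrt x)\,dx<\infty$. Monotonicity then gives
$$\frac{\log\Phi(\sqrt x)}x\le\int_x^\infty\frac{\log\Phi(\sqrt y)}{y^2}\,dy\to0 .$$
By (15), $H$ has type zero. By (i) and Liouville's theorem, it is constant. Since $H(x)\to0$ as $x\to\infty$, the constant is zero, a contradiction. □
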